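# NECESSARY AND SUFFICIENT CONDITIONS FOR BOOTSTRAPPING THE EMPIRICAL SPACINGS PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the spacings bootstrap, $m=m_n\to\infty$ values are drawn from the $n$ normalized spacings and divided by their own mean. We study the resulting process, indexed by a countable class of square integrable functions. If $m=O(n)$ and $m_{n+1}=O(m_n)$, it is consistent in probability exactly when the class is Donsker modulo affine functions. This holds for mean-normalized samples from any law on $(0,\infty)$ with finite variance and finite Fisher information for scale, and neither finite information nor $m=O(n)$ can be dropped. For uniform spacings, nondecreasing $m$ and $2\le p<\infty$, almost sure consistency holds for all Donsker classes with an envelope in $L^p$ if and only if $m=O(\min\{n^{2-4/p},n/\log n\})$. For $m=n$ it fails for a single bounded continuous function.

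## 1. INTRODUCTION AND PRELIMINARIES

Let $U_1,U_2,\ldots$ be independent uniform random variables, and let $D_{1:n},\ldots,D_{n:n}$ be the lengths, from left to right, of the intervals into which $U_1,\ldots,U_{n-1}$ cut $(0,1)$. Many tests of fit are built from the normalized spacings

$$Y_{ni}=nD_{i:n},\qquad 1\le i\le n. \tag{U}$$

For each $n$ these have the same joint law as

$$Y_{ni}=Z_i/\overline Z_n,\qquad 1\le i\le n, \tag{E}$$

where $Z_1,Z_2,\ldots$ are independent with the standard exponential law $P$ (Pyke, 1965). The two schemes differ in the dependence between rows, which matters only for almost sure statements. In scheme (E) we also allow $P$ to be any law on $(0,\infty)$ with mean $1$ and variance $\sigma^2\in(0,\infty)$. This covers renewal spacings and other positive data divided by their mean.

Resampling the $U_i$ creates ties and distorts the spacings. Jammalamadaka and Qin (1995) therefore proposed to draw $Y_1^*,\ldots,Y_m^*$ from the empirical measure $\widehat P_n$ of the $Y_{ni}$, and to form the empirical measure $\widehat P_m^*$ of the ratios $Y_j^*/\overline Y^*$. The spacings process and its bootstrapped version are

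$$\hat\nu_n=\sqrt n(\widehat P_n-P),\qquad \hat\nu_m^*=\sqrt m(\widehat P_m^*-\widehat P_n).$$

Throughout, $m=m_n\to\infty$. We ask for which classes $\mathcal F$ of functions, and which $m$, this bootstrap works.

For Efron's bootstrap with $m=n$, the answer is the theorem of Giné and Zinn (1990). Consistency in probability is equivalent to the Donsker property. Almost sure consistency requires, in addition, exactly that the centered class have a square integrable envelope. Their theorem does not apply here, because $\widehat P_m^*$ evaluates $f$ at points outside the sample. Jammalamadaka and Qin handled this by taking the functions continuous and imposing entropy and envelope conditions on the class of dilates

$$\mathcal F_\alpha=\{f(c\,\cdot):f\in\mathcal F,\ |c-1|\le\alpha\}.$$

Such an enlargement is the usual way to treat estimated parameters (van der Vaart and Wellner, 2007). It is a real restriction, since the dilates of one Borel set need not form a Donsker class. For indicators of half-lines much more is known. See (Aly *et al.*, 1984; Bouzebda and Nessigha, 2026) for spacings, and (Koul and Lahiri, 1994; Neumeyer and Van Keilegom, 2019) for the related smoothed and unsmoothed residual bootstraps.

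We need some notation. If $\log Z_1$ has an absolutely continuous density $q$, let $I=\int q'^2/q$ be its Fisher information; otherwise put $I=\infty$. By Huber (1981, Section 4.4),

$$I=\sup\Big\{\Big(\int xg'(x)\,dP\Big)^2\Big/Pg^2:\ g\in C_c^1(0,\infty),\ Pg^2>0\Big\}. \tag{1.1}$$

When $I<\infty$ and $Pf^2<\infty$, put

$$\ell(x)=-\frac{q'}{q}(\log x),\qquad L(f)=P(f\ell),\qquad \tilde f(x)=f(x)-Pf-L(f)(x-1).$$

For the exponential law, $\ell(x)=x-1$ and $I=1$. Since $L(1)=0$ and $L(x)=1$, the map $f\mapsto\tilde f$ is a projection whose kernel consists of the affine functions. Both $\hat\nu_n$ and $\hat\nu_m^*$ vanish on affine functions, so they do not distinguish $f$ from $\tilde f$. Let $G$ be the $P$-Brownian bridge, let $\widehat G(f)=G(\tilde f)$, and let $\nu_n$ be the ordinary empirical process of the $Z_i$.

The class $\mathcal F$ always consists of countably many square integrable Borel functions. Write $\|\cdot\|_{\mathcal F}$ for the supremum norm over $\mathcal F$, and $\|\cdot\|_2$ for the norm of $L^2(P)$. Put

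$$\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\},\qquad \mathcal D_\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}.$$

A sequence $V_n$ of processes, linear in $f$, is *equicontinuous* if

$$\lim_{\delta\to0}\limsup_n\Pr(\|V_n\|_{\mathcal D_\delta}>\varepsilon)=0\qquad\text{for all }\varepsilon>0.$$

An $L^2$-bounded class is Donsker if and only if it is totally bounded and $\nu_n$ is equicontinuous. For such a class, $\mathcal F$ is Donsker if and only if $\tilde{\mathcal F}$ is.

Let $\Pr^*$ and $E^*$ refer to resampling given the data. Let $d_n$ be the infimum of $E^*\min\{1,\|\hat\nu_m^*-\widehat G\|_{\mathcal F}\}$ over all couplings of the bootstrap law with the law of $\widehat G$. The bootstrap is *weakly consistent* on $\mathcal F$ if $\widehat G$ is tight in $\ell^\infty(\mathcal F)$ and $d_n\to0$ in probability. It is *strongly consistent* if the convergence is almost sure. These are the usual notions, in a form that does not presuppose bounded paths.

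Section 2 proves a contiguity lemma that replaces all conditions on $\mathcal F_\alpha$. Sections 3 and 4 treat weak and strong consistency, and Section 5 shows that their conditions are sharp. Together they give the following results.

1. Suppose $I<\infty$, $m=O(n)$ and $m_{n+1}=O(m_n)$. Then weak consistency is equivalent to the Donsker property of $\tilde{\mathcal F}$. If $I=\infty$ or $m\ne O(n)$, the bootstrap process is unbounded in probability on some Donsker class.

2. Suppose $P$ is exponential, $2\le p<\infty$ and $m$ is nondecreasing. In either scheme, strong consistency holds on all Donsker classes with envelope in $L^p(P)$ if and only if
$$m=O\big(\min\{n^{2-4/p},\,n/\log n\}\big).$$
We also give the exact criterion for arbitrary $m$. In particular, no resample size makes the almost sure conditions of Giné and Zinn sufficient.

3. In scheme (E) with $I<\infty$, suppose $\mathcal F_\alpha$ is Donsker with a square integrable envelope. Then $m=O(n/\log\log n)$ suffices for strong consistency, whereas no $m$ with $m\log\log n/n\to\infty$ suffices for all such classes.

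The counterexample in the third statement is continuous on $(0,\infty)$ and meets the entropy and envelope conditions of Jammalamadaka and Qin. Thus the agreement of limit laws that they infer from the almost sure expansion in their Theorem 3 is true in probability for $m=n$, but can fail almost surely. Statements 2 and 3 concern families of classes; we do not characterize strong consistency for each individual class.

## 2. SPACINGS PROCESSES INDEXED BY DONSKER CLASSES

Let $w=(w_i)$ be a vector of positive integers with sum $m$. Call it *$K$-regular* if $\sum w_i^3\le Km$, and put

$$T_w=m^{-1}\sum_iw_iZ_i,\qquad Q_w(f)=m^{-1/2}\sum_iw_if(Z_i/T_w).$$

Let $M_i$ count how often $Y_{ni}$ is drawn. We regard $M=(M_i)$ as a weight vector by ignoring its zero entries. In scheme (E),

$$\sqrt m\,\widehat P_m^*f=Q_M(f),\qquad \sqrt n\,\widehat P_nf=Q_{(1,\ldots,1)}(f). \tag{2.1}$$

Since $E\sum M_i^3\le m(1+3m/n+m^2/n^2)$,

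$$\Pr(M\text{ is not }K\text{-regular})\le C/K\qquad\text{if }m=O(n). \tag{2.2}$$

When $I<\infty$, the scale family of $P$ is differentiable in quadratic mean. We use the following classical consequence (van der Vaart, 1998, Chapters 6 and 7).

**(C)** If $\theta_m$ is bounded and $k_m\le m$, the laws of $e^{\theta_m/\sqrt m}(Z_1,\ldots,Z_{k_m})$ and $(Z_1,\ldots,Z_{k_m})$ are mutually contiguous.

**LEMMA 1.** *Let $I<\infty$, let $w$ be $K$-regular, and let $S$ be a set of indices with $\sum_{i\in S}w_i\le2m/3$. Put*

$$Z_S=(Z_i)_{i\in S},\qquad \Theta=\sqrt m\log T_w,\qquad A=m^{-1/2}\sum_{i\in S}w_i(Z_i-1).$$

(i) *For each $J$ there are $C$ and $m_0$ such that, for $m\ge m_0$, the conditional density of $\Theta$ given $Z_S$ lies between $1/C$ and $C$ on $\{|A|\le J,\ |\Theta|\le J\}$.*

(ii) *For each $\varepsilon>0$ there are $\eta>0$ and $m_0$ such that, for $m\ge m_0$ and any Borel set $B$, if one of $\Pr(Z_S\in B)$ and $\Pr(Z_S/T_w\in B)$ is less than $\eta$, then the other is less than $\varepsilon$.*

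*The constants may depend on $K$ and $P$, but not on $w$ or $S$.*

*Proof.* Put $R=\sum_{i\notin S}w_iZ_i$, $r=ER\in[m/3,m]$ and $\xi=\sqrt m\log(R/r)$. The partial derivatives of $\xi$ with respect to the variables $\log Z_i$ add up to $\sqrt m$. Integration by parts therefore gives, for $\varphi\in C_c^1(\mathbb R)$,

$$E\varphi'(\xi)=m^{-1/2}E\Big[\varphi(\xi)\sum_{i\notin S}\ell(Z_i)\Big].$$

There are at most $m$ summands, so $(E\varphi'(\xi))^2\le I\,E\varphi^2(\xi)$. By Huber's characterization, $\xi$ has a density $h$ with $\int h'^2/h\le I$. Hence $h\le\sqrt I$ and $|\sqrt{h(s)}-\sqrt{h(t)}|\le\sqrt{I|s-t|}$.

Take any sequence of pairs $(w,S)$ with $m\to\infty$. Since $\max w_i\le(Km)^{1/3}$, Lindeberg's theorem gives a subsequence along which $\xi$ has a centered normal limit with variance in $[\sigma^2,9K\sigma^2]$. By the Arzelà–Ascoli theorem, the densities converge locally uniformly along this subsequence. It follows that $h$ is bounded below on each compact interval, uniformly in $w$ and $S$ for large $m$.

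Now

$$\sqrt m\,(e^{\xi/\sqrt m}-1)=\frac mr\Big[\sqrt m\,(e^{\Theta/\sqrt m}-1)-A\Big].$$

For $|A|,|\Theta|\le J$ and large $m$, this determines a bounded value of $\xi$, and

$$d\xi/d\Theta=(m/r)e^{(\Theta-\xi)/\sqrt m}\in[1/2,4].$$

As $\xi$ is independent of $Z_S$, (i) follows.

For (ii) it suffices to prove mutual contiguity along every sequence $(w,S)$ with $m\to\infty$. Let $N$ be an independent standard normal variable. The variables $A$, $\Theta$ and $N$ are tight, so (i) makes $(Z_S,\Theta)$ and $(Z_S,N)$ mutually contiguous. The same then holds for their images $Z_S/T_w$ and $e^{-N/\sqrt m}Z_S$.

If $\Pr(Z_S\in B_m)\to0$, then $\Pr(e^{-N/\sqrt m}Z_S\in B_m)\to0$ by (C) and dominated convergence. Conversely, the latter convergence provides $\theta_m\in[-1,1]$ with $\Pr(e^{\theta_m/\sqrt m}Z_S\in B_m)\to0$, and (C) applies again. ∎

Let $\mathcal C$ be the space of functions $g$ such that $s\mapsto g(e^s)$ and its derivative are bounded and uniformly continuous. For $g\in\mathcal C$, integration by parts gives $L(g)=\int xg'(x)\,dP$. We use this formula to define $L(g)$, $\tilde g$ and $\widehat G(g)$ also when $I=\infty$.

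**LEMMA 2.** *Let $g_1,\ldots,g_k\in\mathcal C$. The law of $(\hat\nu_n(g_j))_j$ converges to that of $(\widehat G(g_j))_j$. In either scheme, so does the bootstrap law of $(\hat\nu_m^*(g_j))_j$, almost surely.*

*Proof.* Almost surely, $\widehat P_n\to P$ weakly and $\widehat P_nx^2\to Px^2$. In scheme (E) this follows from the strong law, because $|g(cx)-g(x)|\le C|\log c|$ for $g\in\mathcal C$. For exponential $P$, fourth moment bounds show that $\Pr(|\widehat P_ng-Pg|>\varepsilon)=O(n^{-2})$ for $g\in\mathcal C$ and for $g(x)=x^2$. The assertion therefore holds in scheme (U) too.

Uniformly in $x$, we have $g(cx)=g(x)+xg'(x)\log c+o(|\log c|)$ as $c\to1$. Taking $c=1/\overline Y^*$ gives

$$\hat\nu_m^*(g)=m^{-1/2}\sum_{j=1}^m\big(\tilde g(Y_j^*)-\widehat P_n\tilde g\big)+o_{\Pr^*}(1).$$

Lindeberg's theorem applies, since $x^2$ is uniformly integrable under the measures $\widehat P_n$. Taking $c=1/\overline Z_n$ gives $\hat\nu_n(g)=\nu_n(\tilde g)+o_{\Pr}(1)$. ∎

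Now let $\mathcal F$ be an $L^2$-bounded Donsker class. Given $\delta>0$, choose a $\delta/2$-net $f_1,\ldots,f_k$ in $\mathcal F$, and then $g_j\in\mathcal C$ with $\|f_j-g_j\|_2\le\delta/(2k)$. Put $\pi f=g_j$, where $f_j$ is a nearest point to $f$ in the net, and let

$$\mathcal R_\delta=\{f-\pi f-P(f-\pi f):f\in\mathcal F\},\qquad \omega(\delta)=\limsup_nE\|\nu_n\|_{\mathcal R_\delta}.$$

Then $E\|\nu_n\|_{\mathcal R_\delta}\le E\|\nu_n\|_{\mathcal D_\delta}+\delta$. Equicontinuity on a Donsker class also holds in mean (van der Vaart and Wellner, 1996, Corollary 2.3.12). Hence $\omega(\delta)\to0$ as $\delta\to0$.

**LEMMA 3.** *If $I<\infty$ and $\mathcal F$ is an $L^2$-bounded Donsker class, then for all $K$ and $\varepsilon>0$,*

$$\lim_{\delta\to0}\ \limsup_{m\to\infty}\ \sup_{w\ K\text{-regular}}\Pr\big(\|Q_w\|_{\mathcal R_\delta}>\varepsilon\big)=0.$$

*Proof.* There is a constant $C_\delta$ such that, for every $k$,

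$$E\sup_{r\in\mathcal R_\delta}\Big|\sum_{i\le k}r(Z_i)\Big|\le(\omega(\delta)+\delta)\sqrt k+C_\delta.$$

Write $w_i=\sum_{j\ge1}1\{w_i\ge j\}$. At most $Km/j^3$ indices have $w_i\ge j$. So, for every set $S$ of indices,

$$E\sup_{r\in\mathcal R_\delta}\Big|m^{-1/2}\sum_{i\in S}w_ir(Z_i)\Big|\le3\sqrt K(\omega(\delta)+\delta)+C_\delta K^{1/3}m^{-1/6}.$$

For large $m$ the indices can be split into two sets, each of weight at most $2m/3$. Apply Markov's inequality and Lemma 1(ii) to each set. ∎

The finite-dimensional central limit theorem and Fatou's lemma give $E\|G\|_{\mathcal R_\delta}\le\omega(\delta)$. Therefore $E\|\widehat G\|_{\mathcal R_\delta}\le\omega(\delta)+\sigma\sqrt I\,\delta$, and $\widehat G$ is tight. Replacing $f$ by $\pi f$ and using Lemma 2, we obtain, for fixed $\delta$,

$$d_n\le E^*\min\{1,\|\hat\nu_m^*\|_{\mathcal R_\delta}\}+\omega(\delta)+\sigma\sqrt I\,\delta+o(1)\qquad\text{a.s.} \tag{2.3}$$

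## 3. BOOTSTRAPPING IN PROBABILITY

**THEOREM 1.** *Let $I<\infty$ and $m=O(n)$.*

(i) *If $\tilde{\mathcal F}$ is Donsker, then $\hat\nu_n$ converges in law to $\widehat G$, and the bootstrap is weakly consistent on $\mathcal F$.*

(ii) *If the bootstrap is weakly consistent on $\mathcal F$ and $m_{n+1}=O(m_n)$, then $\tilde{\mathcal F}$ is Donsker.*

*Proof.* We may work in scheme (E) and assume that $f=\tilde f$ for all $f\in\mathcal F$. In particular, $Pf=0$.

(i) On $\mathcal R_\delta$ we have $\hat\nu_n=Q_{(1,\ldots,1)}$ and $\hat\nu_m^*=Q_M-\sqrt{m/n}\,\hat\nu_n$. By (2.2) and Lemma 3, the $\mathcal R_\delta$-norms of both processes tend to zero in probability as $n\to\infty$ and then $\delta\to0$. Lemma 2 and (2.3) give the two assertions.

(ii) Tightness of the Gaussian limit implies that $\mathcal F$ is totally bounded and that $\widehat G$ has uniformly continuous paths. Thus $\hat\nu_m^*$ is equicontinuous under the joint law of $(Z,M)$. We extract an ordinary empirical process from it in three steps. Write $T=T_M$.

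*Step 1: redrawing two blocks.* The numbers of indices with $M_i=0$ and with $M_i=1$ have means $n(1-1/n)^m$ and $m(1-1/n)^{m-1}$. Both means are at least a constant multiple of $m$. Both variances are $O(m)$, since changing one draw changes either number by at most two.

So there is $\gamma\in(0,1/4)$ such that, with probability tending to one, both numbers are at least $k=k_n=2\lfloor\gamma m\rfloor$. Work on this event. For $j=0,1$, let $S_j$ consist of the first $k$ indices with $M_i=j$.

Let $Z'_{S_j}$ be a conditionally independent copy of $Z_{S_j}$ given its sum. Replacing $Z_{S_j}$ by $Z'_{S_j}$ preserves the law of $(Z,M)$ and changes neither $\overline Z_n$ nor $T$. Put

$$\Delta_j(f)=\frac{\sqrt m}{n}\sum_{i\in S_j}\big[f(Z_i/\overline Z_n)-f(Z_i'/\overline Z_n)\big],$$

$$V(f)=m^{-1/2}\sum_{i\in S_1}f(Z_i/T),\qquad V'(f)=m^{-1/2}\sum_{i\in S_1}f(Z'_i/T).$$

The difference between the original and the modified bootstrap process is $-\Delta_0$ for $j=0$, and $V-V'-\Delta_1$ for $j=1$. Both differences are equicontinuous. By exchangeability, $\Delta_1$ has the law of $\Delta_0$. Hence $V-V'$ is equicontinuous.

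*Step 2: removing the copy.* Put

$$\Xi=\sqrt k\log\Big(k^{-1}\sum_{i\in S_1}Z_i\Big),\qquad \mathcal A=\sigma(M,\Xi,T).$$

Given $\mathcal A$, the vectors $Z_{S_1}$ and $Z'_{S_1}$ are independent, and each has the law of an independent sample conditioned on $\Xi$. Let

$$\beta=\sup_{f\in\mathcal D_\delta}\Pr(|V(f)|>\varepsilon\mid\mathcal A).$$

By selecting the first $f\in\mathcal D_\delta$ with $|V(f)|>2\varepsilon$, we obtain the symmetrization inequality

$$\Pr(\|V\|_{\mathcal D_\delta}>2\varepsilon)\le2\Pr(\|V-V'\|_{\mathcal D_\delta}>\varepsilon)+\Pr(\beta>1/2). \tag{3.1}$$

Split $S_1$ into two halves. Let $S$ be either half, and put $A=k^{-1/2}\sum_{i\in S}(Z_i-1)$. Take $J$ large and apply Lemma 1(i) with $k$ unit weights. By Bayes' formula, when $|\Xi|\le J$, the conditional law of $Z_S$ given $\Xi$, restricted to $\{|A|\le J\}$, is at most $C_J$ times the product law. Consequently, on $\{|\Xi|\le J,\ \sqrt m|\log T|\le J\}$,

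$$\begin{aligned}
&\Pr\Big(\Big|m^{-1/2}\sum_{i\in S}f(Z_i/T)\Big|>\frac\varepsilon2\ \Big|\ \mathcal A\Big)\\
&\qquad\le\Pr(|A|>J\mid\Xi)+C_J\sup_{|\theta|\le J}\Pr\Big(\Big|m^{-1/2}\sum_{i\le k/2}f(e^{\theta/\sqrt m}Z_i)\Big|>\frac\varepsilon2\Big).
\end{aligned}$$

At $\theta=0$ the last probability is at most $4\delta^2/\varepsilon^2$, for every $f\in\mathcal D_\delta$. By (C), the last term tends to zero uniformly in $f\in\mathcal D_\delta$ as $n\to\infty$ and then $\delta\to0$. The first term on the right does not involve $f$ and has mean at most $\sigma^2/J^2$. Also, $\Xi$ and $\sqrt m\log T$ are tight.

Adding the bounds for the two halves and letting $J\to\infty$ last, we get $\lim_{\delta\to0}\limsup_n\Pr(\beta>1/2)=0$. By (3.1), $V$ is equicontinuous.

*Step 3: removing the normalization.* Choose $K$ so that, with probability at least $1/2$ for large $n$, the vector $M$ is $K$-regular and $S_0,S_1$ exist. Given $\varepsilon$, take $\eta$ from Lemma 1(ii). For small $\delta$ and large $n$ we have $\Pr(\|V\|_{\mathcal D_\delta}>\varepsilon)<\eta/2$. For at least one value of $M$ of the kind just described, the conditional probability is then less than $\eta$. Lemma 1(ii) gives

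$$\Pr\Big(\sup_{f\in\mathcal D_\delta}\Big|\sum_{i\le k_n}f(Z_i)\Big|>\varepsilon\sqrt{m_n}\Big)<\varepsilon. \tag{3.2}$$

Given a large sample size $j$, let $n$ be the least integer with $k_n\ge j$. Then $m_n\le Cm_{n-1}\le C'j$. Partial sums $W_j$ of independent, identically distributed random vectors satisfy

$$\Pr(\|W_j\|>t)\le3\Pr(\|W_k\|>t/10),\qquad j\le k$$

(Montgomery-Smith, 1993). Hence (3.2) makes the whole sequence $\nu_j$ equicontinuous, and $\mathcal F$ is Donsker. ∎

## 4. ALMOST SURE BOOTSTRAPPING

Put $t_n=n/\sqrt{m_n}$. The relevant conditions on the resample size are

$$\sum_n\exp(-\kappa n/m_n)<\infty\qquad\text{for some }\kappa<\infty, \tag{4.1}$$

and

$$\sup_{a\ge1}\ a^{-p}\sum_{n:\,t_n\le a}n<\infty. \tag{4.2}$$

Condition (4.1) implies $m=o(n)$, and hence implies (4.2) for $p\ge4$.

**LEMMA 4** (Einmahl and Li, 2008, Theorem 3.1). *Let $\mathcal G$ be a countable class with envelope $H$, such that $Pg=0$ and $Pg^2\le\delta^2$ for all $g\in\mathcal G$. Let $s>2$ and $W=\sup_{g\in\mathcal G}|\sum_{i\le k}g(Z_i)|$. Then, for $t>0$,*

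$$\Pr(W>2EW+t)\le\exp\big(-t^2/(3k\delta^2)\big)+C_s\,k\,t^{-s}PH^s.$$

**THEOREM 2.** *Let $P$ be exponential and $2\le p<\infty$. Assume (4.1) and (4.2). Then, in either scheme, the bootstrap is strongly consistent on every Donsker class with envelope in $L^p(P)$.*

*Proof.* Fix $\varepsilon>0$. We show that, for all sufficiently small $\delta$,

$$\sum_n\Pr\big(\sqrt m\|\widehat P_n\|_{\mathcal R_\delta}>2\varepsilon\big)<\infty, \tag{4.3}$$

$$\sum_n\Pr\Big({\Pr}^*\big(\sqrt m\|\widehat P_m^*\|_{\mathcal R_\delta}>\varepsilon\big)>2\varepsilon\Big)<\infty. \tag{4.4}$$

By the Borel–Cantelli lemma, the first term on the right of (2.3) is then eventually at most $5\varepsilon$, which proves the theorem. Each summand involves only one row, so we may use scheme (E).

We use the representation of a row as an exponential sample conditioned to have sum $n$ (Le Cam, 1958; see also Diaconis and Freedman, 1987). Let $\gamma_j$ be the gamma density with shape $j$. The density of $k$ coordinates of the row with respect to $P^k$ is

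$$\gamma_{n-k}(n-y_1-\cdots-y_k)/\gamma_n(n).$$

By Stirling's formula, this is bounded by an absolute constant when $k\le2n/3$. Splitting the row into two halves, we reduce (4.3) to the summability of

$$\Pr\Big(\sup_{r\in\mathcal R_\delta}\Big|\sum_{i\le k}r(Z_i)\Big|>\varepsilon t_n\Big),\qquad k=\lfloor n/2\rfloor,\ \lceil n/2\rceil. \tag{4.5}$$

Let $H\in L^p(P)$ be the envelope of $\mathcal R_\delta$. Multiply each $r$ by $1\{H\le t_n\}$ and center the result. Since $t_n^2/n\to\infty$, the total centering is at most

$$nP(H1\{H>t_n\})\le nPH^2/t_n=o(t_n).$$

The expected supremum of the centered truncated sums is therefore $O(\sqrt n)+o(t_n)=o(t_n)$. Lemma 4, with $s=p+1$ and $t=\varepsilon t_n/2$, bounds (4.5) for large $n$ by

$$\exp\Big(-\frac{\varepsilon^2n}{12\delta^2m}\Big)+C\,n\,P\min\{1,(H/t_n)^{p+1}\}.$$

Here the second term also covers the probability that truncation changes a summand. The first term is summable for small $\delta$, by (4.1). For $h\ge1$, condition (4.2) gives

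$$\sum_nn\min\{1,(h/t_n)^{p+1}\}\le C\sum_{j\ge0}2^{-j(p+1)}(2^jh)^p\le C'h^p.$$

So the second term is summable too, and (4.3) holds.

For (4.4) we use the blocking argument of Hoeffding (1963), as Politis and Romano (1994) did for subsampling. Group the resamples by the multiset $w$ of their positive multiplicities, and let $\lambda_w$ be the probability of $w$. The inner probability in (4.4) equals $\sum_w\lambda_wV_w$. Here $V_w$ is the average of $1\{\|Q_w\|_{\mathcal R_\delta}>\varepsilon\}$ over all ways of assigning distinct observations among $Z_1,\ldots,Z_n$ to the entries of $w$.

By (2.2), choose $K$ so that the vectors that are not $K$-regular have total probability at most $\varepsilon$. Let $V$ be the sum of $\lambda_wV_w$ over the others. Given $\mu\in(0,1)$, Lemma 3 gives $EV_w\le\mu$ for all of these vectors, when $\delta$ is small and $n$ is large.

Each $w$ has at most $m$ entries. So $V_w$ is an average, over permutations of the sample, of means of $b=\lfloor n/m\rfloor$ independent indicators. By convexity,

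$$E\exp(sbV)\le(1+\mu e^s)^b,\qquad s>0.$$

Taking $s=\log(1/\mu)$ gives $\Pr(V>\varepsilon)\le(2\mu^\varepsilon)^b$. By (4.1), this is summable when $\mu$ is small enough. ∎

The next theorem shows what is gained by a condition on the dilates. We prove it only in scheme (E), which is the one used by Jammalamadaka and Qin. The required measurability is automatic, since $f(cx)$ is jointly Borel in $(c,x)$.

**THEOREM 3.** *In scheme (E), let $I<\infty$ and $m=O(n/\log\log n)$. Suppose that, for some $\alpha\in(0,1)$, the class $\mathcal F_\alpha$ is Donsker with a square integrable envelope. Then the bootstrap is strongly consistent on $\mathcal F$.*

*Proof.* Write $f_c=f(c\,\cdot)$. We first show that, uniformly in $f\in\mathcal F$ as $c\to1$,

$$\|f_c-f\|_2\to0,\qquad Pf_c-Pf=L(f)\log c+o(|\log c|). \tag{4.6}$$

The law of $cZ_1$ tends to $P$ in total variation. Approximating $f$ by $\pi f$ therefore shows that $f_c-f\to0$ in $P$-measure, uniformly in $f$. The envelope turns this into convergence in $L^2$.

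Let $\rho_c$ be the square root of the density of $cZ_1$. Then

$$Pf_c-Pf=\int f(\rho_c+\rho_1)(\rho_c-\rho_1)\,dx.$$

In $L^2(dx)$, the functions $f(\rho_c+\rho_1)$ are bounded, and $\rho_c-\rho_1=\frac12\ell\rho_1\log c+o(|\log c|)$. Moreover, for every $J$,

$$\Big|\int f\ell\rho_1(\rho_c-\rho_1)\,dx\Big|\le J\|f\|_2\|\rho_c-\rho_1\|_{L^2(dx)}+\|\ell1\{|\ell|>J\}\|_2\big(\|f_c\|_2+\|f\|_2\big).$$

Letting $c\to1$ and then $J\to\infty$ proves (4.6).

Let $\nu_m^*$ be Efron's bootstrap process of the $Z_i$, with multiplicities $M$. With $a=1/T_M$ and $b=1/\overline Z_n$,

$$\hat\nu_m^*(f)=\nu_m^*(f_a)+\sqrt{m/n}\,\nu_n(f_a-f_b)+\sqrt m\,P(f_a-f_b). \tag{4.7}$$

We use two facts about a Donsker class $\mathcal G$ with a square integrable envelope. First, Efron's bootstrap is strongly consistent for every $m\to\infty$ (van der Vaart and Wellner, 1996, Theorem 3.6.3). Second, by (Dudley and Philipp, 1983),

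$$\limsup_n\frac{\|\nu_n\|_{\mathcal G}}{\sqrt{2\log\log n}}\le\sup_{g\in\mathcal G}\|g\|_2\qquad\text{a.s.}$$

The following statements hold for almost every sample, uniformly in $f$. By the first fact and (4.6), the first term of (4.7) is $\nu_m^*(f)+o_{\Pr^*}(1)$. Apply the second fact to the differences of members of $\mathcal F_\alpha$ that have norm at most $\delta$, and let $\delta\to0$. This shows that the second term is $o_{\Pr^*}(1)$.

Finally, $\sqrt m\log b$ is bounded, by the law of the iterated logarithm, and $\sqrt m\log(a/b)=-\nu_m^*(x)+o_{\Pr^*}(1)$. By (4.6), the third term is $-L(f)\nu_m^*(x)+o_{\Pr^*}(1)$. Thus $\hat\nu_m^*(f)=\nu_m^*(\tilde f)+o_{\Pr^*}(1)$, and the first fact, applied to $\tilde{\mathcal F}$, completes the proof. ∎

## 5. NECESSITY OF THE CONDITIONS

Say that the bootstrap *diverges at $f$* if, almost surely, there is a subsequence along which $\Pr^*(|\hat\nu_m^*(f)|>K)\to1$ for every $K$. In the next two lemmas $P$ is absolutely continuous.

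Consider finitely many rows $n\ge2$. In scheme (U), condition on the ordering of the uniform variables involved. Let $X_{ni}$ denote $Z_i$ in scheme (E) and $D_{i:n}$ in scheme (U), and put

$$X_n=\sum_iX_{ni},\qquad X_n(M)=\sum_iM_iX_{ni}.$$

These are affine forms in variables that have a joint density. The sample points are $Y_{ni}=nX_{ni}/X_n$. The *bootstrap points* belonging to $M$ are $mX_{ni}/X_n(M)$, for $M_i>0$. Call $M$ *flat* if it is constant on a run of consecutive indices and zero elsewhere.

**LEMMA 5.** (i) *For $m\ge2$, $\Pr(M\text{ is flat})\le5/n$.*

(ii) *If $M$ is not flat, $X_n(M)$ is nonconstant and is not proportional to any $X_{n'j}$ or $X_{n'}$.*

(iii) *Almost surely, the sample points of all rows are distinct, and the bootstrap points of any non-flat $M$ differ from one another and from all sample points. Each of these points has a density. A bootstrap point of a flat $M$ has a density or equals $1$.*

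*Proof.* (i) The support of $M$ is a single index with probability $n^{1-m}\le1/n$. Given that it has size $s\in[2,n-1]$, it is a run with probability $(n-s+1)/\binom ns\le2/n$. If a constant vector is possible, moving one unit between two of its coordinates gives $n(n-1)$ vectors, each at least half as likely. So its probability is at most $2/n$.

(ii) The forms $X_{n1},\ldots,X_{nn}$ are linearly independent. Each $X_{n'j}$ or $X_{n'}$ either involves a variable absent from row $n$ or is the sum of a run of that row. In scheme (U), the constant $1$ is the sum of the whole row. In scheme (E), no nonzero combination of the row is constant.

(iii) The sample points are distinct rational functions. In scheme (E), the numerator and denominator identify $i$ and $n$. In scheme (U), the coefficients $\pm n$ identify $n$ and the interval. By (ii) and unique factorization of polynomials, the bootstrap points of a non-flat $M$ are further distinct rational functions. A bootstrap point is constant only when $M$ has a single nonzero entry, and then it equals $1$. Finally, distinct rational functions differ almost everywhere, and a nonconstant one has a density. ∎

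Let $\mathbb B$ be either $C_b(0,\infty)$ or, when $P$ is exponential, $L^p(P+\delta_1)$, where $\delta_1$ is the unit mass at $1$. For integers $K\ge2$, define

$$O_K=\Big\{f\in\mathbb B:\Pr\big({\Pr}^*(|\hat\nu_m^*(f)|>K)>1-K^{-1}\text{ for some }n\ge K\big)>1-K^{-1}\Big\},$$

$$O'_K=\Big\{f\in\mathbb B:\Pr(|\hat\nu_m^*(f)|>K)>1-K^{-2}\text{ for some }n\ge K\Big\}.$$

Markov's inequality gives $O'_K\subset O_K$. The events in the definition of $O_K$ decrease with $K$. Hence, if $f\in\bigcap_KO_K$, they all have probability one, and the bootstrap diverges at $f$. The next lemma is a version of the Banach–Steinhaus condensation of singularities.

**LEMMA 6.** *Suppose that $\mathcal U\subset\mathcal C$ is bounded in $\mathbb B$ and meets every $O_K$. Then $\bigcap_KO_K$ contains a function $\sum_{k\ge2}a_ku_k$ with $u_k\in\mathcal U$ and $0<a_k\le2^{-k}$. The same holds with $O'_K$ in place of $O_K$.*

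*Proof.* By Lemma 5(iii), a convergent sequence in $\mathbb B$ has a subsequence that almost surely converges at every sample point and bootstrap point. Fatou's lemma then shows that $O_K$ and $O'_K$ are open.

For $g\in\mathcal C$, Lemma 2 gives $\sup_n\Pr^*(|\hat\nu_m^*(g)|>J)\to0$ almost surely as $J\to\infty$. So, given $g$, $a>0$ and $k$, there is $J$ such that $g+au\in O_k$ for all $u\in O_J$. The same is true of the primed sets.

We construct partial sums $f_k\in\mathcal C$ and nested closed balls centered at them, starting with $f_1=0$ and the unit ball. Choose $a_k\le2^{-k}$ so small that $f_{k-1}+a_k\mathcal U$ lies in the interior of the last ball. Then choose $u_k\in\mathcal U$ with $f_k=f_{k-1}+a_ku_k\in O_k$. Take the next ball inside both $O_k$ and the last ball. The limit of the $f_k$ lies in every ball. ∎

We also need a standard lower bound. If $\overline\zeta_n$ is the mean of $n$ independent copies of a fixed bounded, symmetric, nondegenerate variable, then

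$$\Pr(\overline\zeta_n>x)\ge c\exp(-Cnx^2),\qquad 0<x\le c. \tag{5.1}$$

To see this, cut the sum into $j=\lceil C_0nx^2\rceil\le n$ nearly equal blocks. By the Paley–Zygmund inequality, each block sum exceeds $c_1\sqrt{n/j}$ with probability at least $c_2>0$. It suffices to take $C_0=c_1^{-2}$.

**THEOREM 4.** (i) *If $I=\infty$, there is a Donsker class on which $\|\hat\nu_m^*\|_{\mathcal F}\to\infty$ in probability.*

*Now let $I<\infty$. The following statements hold in either scheme.*

(ii) *If $\limsup m/n=\infty$, there is a bounded continuous $f$ such that $\hat\nu_m^*(f)$ is not bounded in probability and the bootstrap diverges at $f$.*

(iii) *If (4.1) fails, the bootstrap diverges at some bounded continuous function. If $P$ is exponential, $2\le p<\infty$ and (4.2) fails, it diverges at some function in $L^p(P)$.*

(iv) *If $m\log\log n/n\to\infty$, the bootstrap diverges at a function of the form*

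$$f(x)=\sum_{k\ge2}a_k\cos(N_k\log x),\qquad0<a_k\le2^{-k}. \tag{5.2}$$

*Proof.* (i) By (1.1), there are $f_k\in C_c^1(0,\infty)$ with $\|f_k\|_2\le2^{-k}$ and $|L(f_k)|\ge k$. They form a Donsker class, because $\sum_kPf_k^2<\infty$. By Lemma 2, $\hat\nu_m^*(f_k)$ has a normal limit with standard deviation at least $k\sigma-1$. Since $k$ is arbitrary, (i) follows.

For (ii) and (iii) we use random test functions. Divide $[1/N,N]$ into cells of length $1/N$. In the interior of the $j$th cell choose a compactly supported smooth function $0\le\chi_j\le1$, equal to $1$ on all but a fraction $1/N$ of the cell. Put

$$u=\sum_j\zeta_j\chi_j,$$

where the $\zeta_j$ are independent copies of a bounded symmetric variable $\zeta$, independent of the data. Then $u\in\mathcal C$ and $u(1)=0$.

Fix a finite set $\mathcal N$ of rows. Consider their sample points, and the bootstrap points of all their non-flat vectors $M$. With probability tending to one as $N\to\infty$, distinct points of this finite collection lie in distinct cells, at places where $\chi_j=1$. Condition on data with this property. Lemma 5 gives two facts.

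- The variables $B_n=\sqrt m\,\widehat P_nu$, $n\in\mathcal N$, are independent, and $B_n$ has the law of $\sqrt m\,\overline\zeta_n$.
- For each non-flat $M$, the variable $A_n(M)=\sqrt m\,\widehat P_m^*u$ is independent of the whole family $(B_{n'})$, and has second moment $E\zeta^2\sum_iM_i^2/m$.

Note that $\hat\nu_m^*(u)=A_n(M)-B_n$.

(ii) Take $\zeta=\pm1$ and a single row $n$. Each value of a sum of $n$ random signs has probability at most $n^{-1/2}$. Averaging also over $u$, we obtain

$$\limsup_{N\to\infty}\Pr(|\hat\nu_m^*(u)|\le K)\le 5/n+C\big(K\sqrt{n/m}+n^{-1/2}\big).$$

The right side is less than $K^{-2}$ for a suitable $n\ge K$. So some realization of $u$ belongs to $O'_K$. It has supremum norm at most one, and Lemma 6 applies.

(iii) By (ii), we may assume $m=O(n)$. We claim that, for every large $J$, one can choose $\zeta$ and a finite set $\mathcal N\subset[J,\infty)$ such that

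$$\sum_{n\in\mathcal N}\Pr\big(\sqrt m\,|\overline\zeta_n|>2J\big)\ge J. \tag{5.3}$$

Here $|\zeta|=1$ in the first case, and $E|\zeta|^p=1$ in the second.

If (4.1) fails, take $\zeta=\pm1$ and apply (5.1) with $x=2J/\sqrt m$.

If (4.2) fails, let $a\ge1$ and $v=(3Ja)^{-p}$. Let $\zeta$ equal $\pm3Ja$ with probability $v/2$ each, and zero otherwise. If $t_n\le a$, then $n\le Ca^2$, so $nv\le1/2$ for large $J$. With probability at least $nv/2$, exactly one of $n$ copies of $\zeta$ is then nonzero. On that event, $\sqrt m|\overline\zeta_n|=3Ja/t_n\ge3J$. With $\mathcal N=\{n\ge J:t_n\le a\}$, the sum in (5.3) is at least

$$\tfrac12(3J)^{-p}a^{-p}\sum_{n\in\mathcal N}n.$$

This is unbounded in $a$, which proves the claim.

Let $\tau$ be the first $n\in\mathcal N$ with $|B_n|>2J$. By independence and (5.3), it fails to exist with probability at most $e^{-J}$. The event $\{\tau=n\}$ is independent of $A_n(M)$ for each non-flat $M$, and $E\zeta^2\le1$. Chebyshev's inequality therefore gives

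$$\sum_{n\in\mathcal N}E\Big[1\{\tau=n\}\,{\Pr}^*\big(|\hat\nu_m^*(u)|\le J\big)\Big]\le\max_{n\in\mathcal N}\Big(\frac5n+\frac{1+m/n}{J^2}\Big)\le\frac CJ.$$

Fix $K$, take $J$ large, and then take $N$ large. By Markov's inequality and Fubini's theorem, $u\in O_K$ with probability greater than $1/2$. In the first case $\|u\|_\infty\le1$. In the second case $E\|u\|_{\mathbb B}^p\le1$, so $\|u\|_{\mathbb B}\le2$ with probability at least $3/4$. Thus $\{u\in\mathcal C:\|u\|_{\mathbb B}\le2\}$ meets every $O_K$, and Lemma 6 applies.

(iv) By Lemma 6, it suffices to show that every $O_K$ contains a function $u(x)=\cos(N\log x)$. We use the rows $\mathcal N=\{4^k:k_0\le k\le k_1\}$.

Consider finitely many nonconstant, pairwise non-proportional affine forms that are positive on our sample space. By unique factorization, a nontrivial integer combination of their logarithms is a nonconstant analytic function. It therefore has a density. By the Riemann–Lebesgue lemma, these logarithms, multiplied by $N$ and reduced modulo $2\pi$, converge in law to independent uniform angles as $N\to\infty$.

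Apply this to one representative of each proportionality class among the nonconstant forms $X_{ni}$, $X_n$ and $X_n(M)$. Pass to a subsequence of $N$ along which the finitely many deterministic angles arising from constant factors also converge. We first argue in the limiting model. Denote the angle of $X_{nj}$ by $\theta_{nj}$, and put

$$R_n=\frac{\sqrt m}{n}\Big|\sum_je^{\mathrm i\theta_{nj}}\Big|.$$

In row $n=4^k$, at least half of the forms $X_{nj}$ occur in no earlier row of $\mathcal N$. Condition on the angles of the earlier rows, and project the sum of the new terms on the direction of the sum of the old ones. By (5.1), for large $k_0$, the conditional probability that $R_n>J$ is at least

$$c\exp(-CJ^2n/m).$$

Since $n/m=o(\log k)$, these bounds have an infinite sum over $k$. Hence the first row $\tau\in\mathcal N$ with $R_\tau>J$ exists with probability tending to one as $k_1\to\infty$.

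Under resampling, $W=m^{-1/2}\sum_jM_je^{\mathrm i\theta_{nj}}$ has mean of modulus $R_n$ and variance at most one. On $\{\tau=n\}$ we thus have $\Pr^*(|W|\le J/2)\le4/J^2$. For non-flat $M$, Lemma 5(ii) shows that

$$\hat\nu_m^*(u)=|W|\cos\vartheta-\sqrt m\,\widehat P_nu,$$

where $\vartheta$ is uniform and independent of the angles that determine $\tau$, $W$ and $\widehat P_nu$. The variable $\cos\vartheta$ gives mass at most $C\sqrt h$ to any interval of length $h$. Therefore

$$\sum_{n\in\mathcal N}E\Big[1\{\tau=n\}\,{\Pr}^*\big(M\text{ is flat or }|\hat\nu_m^*(u)|\le K\big)\Big]\le5\cdot4^{-k_0}+4J^{-2}+C\sqrt{K/J}.$$

Choose $J$, $k_0$ and $k_1$ large, in that order. Then, with probability greater than $1-1/(2K)$, some row of $\mathcal N$ satisfies

$${\Pr}^*\big(M\text{ is not flat and }|\hat\nu_m^*(u)|>K\big)>1-1/K.$$

This is an open condition on the angles. In scheme (U), the bounds are the same for each of the finitely many orderings. By the portmanteau theorem, $u\in O_K$ for some finite $N$. ∎

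The function (5.2) is bounded and continuous on $(0,\infty)$. A dilation changes only its phases. Discretizing the first $O(\log(1/\delta))$ phases shows that the class of all its dilates has $\delta$-entropy $O(\log^2(1/\delta))$ in the supremum norm. So it satisfies the conditions on the class in Theorem 3, as well as the entropy and envelope conditions of Jammalamadaka and Qin. Nevertheless, it can be chosen so that the bootstrap with $m=n$ diverges at it.

**COROLLARY 1.** *The norm $\|\hat\nu_m^*\|_{\mathcal F}$ is bounded in probability for every Donsker class if and only if $I<\infty$ and $m=O(n)$. In that case the bootstrap is weakly consistent on every Donsker class.*

*Proof.* Combine Theorem 1(i) with Theorem 4(i) and (ii). ∎

**COROLLARY 2.** *Let $P$ be exponential and $2\le p<\infty$. In either scheme, the bootstrap is strongly consistent on every Donsker class with envelope in $L^p(P)$ if and only if (4.1) and (4.2) hold. For $p=2$ this never happens. For nondecreasing $m$, the two conditions together are equivalent to*

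$$m=O\big(\min\{n^{2-4/p},\,n/\log n\}\big). \tag{5.4}$$

*Proof.* The first assertion is Theorem 2 together with Theorem 4(iii). Since $m\to\infty$, we have $t_n=o(n)$, so (4.2) fails for $p=2$.

Condition (5.4) gives $n/m\ge c\log n$ and $t_n\ge cn^{2/p}$, which imply (4.1) and (4.2). Conversely, let $m$ be nondecreasing and consider the rows $N\le n\le2N$. Condition (4.1) gives $N\exp(-2\kappa N/m_N)\le C$, so $m_N=O(N/\log N)$. In these rows $t_n\le2t_N$, so (4.2) gives $N^2\le Ct_N^p$ for large $N$. This says that $m_N=O(N^{2-4/p})$. ∎
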